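\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eq}{\triangleq}
\newcommand{\x}{{\boldsymbol{x}}}
\renewcommand{\S}{{\mathcal{S}}}
\newcommand{\Y}{{\mathcal{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE On Multistage Group Testing with Prescribed Stage Lengths:
No Fixed Number of Stages Is Optimal for All $s$}

\medskip

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
We study the worst-case number of group tests needed to identify, without error,
$s$ defects among $t$ samples. Call a $p$-stage strategy scheduled if the numbers
of tests on its first $p-2$ stages are fixed in advance. The pools, and the lengths
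of the last two stages, may depend on earlier outcomes. For $s=2$, scheduled
strategies are known to attain the information bound asymptotically. We prove that
for every $p$ there is $c_p>0$ such that scheduled $p$-stage strategies need at least
$(1+c_p)\log_2\binom ts$ tests whenever $s$ and $t/s$ exceed constants depending
only on $p$. The gap tends to zero as $p$ grows. The lower bound follows from a
theorem on arbitrary strategies, which restricts the moments at which a nearly
optimal strategy can do without feedback.}
\end{center}

\section{Introduction}

In group testing, an unknown set of $s$ defects has to be identified among the samples
$[t]=\{1,\dots,t\}$. A test is a subset (pool) of $[t]$, and its outcome tells whether
the pool contains a defect. A multistage strategy performs its tests in batches, called
stages, and chooses each batch after seeing the outcomes of the preceding ones.
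We consider deterministic strategies that never err, and we count tests in the worst case.

Every strategy needs at least $\log_2\binom ts$ tests. If $t/s\to\infty$ and the number
of stages is unlimited, this information bound is attained asymptotically \cite{DH}.
We ask whether some fixed number of stages can attain it for all $s$.

\subsection{Previous results}

For fixed $s$ and large $t$, one stage requires $\Omega(s^2\log t/\log s)$ tests
\cite{DR,F}. With two stages, $O(s\log(t/s))$ tests suffice \cite{BGV}, and the
coefficient of $\log_2t$ can be made $(e\ln2+o(1))s$ as $s\to\infty$ \cite{DVPS14}.

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} proposed a four-stage scheme
based on colouring the hypergraph of sets that agree with the first outcome vector.
For $s=2$ it uses $2\log_2t(1+o(1))$ tests. Vorobyev then reached the information bound
with two stages for $s=2$ \cite{V19} and with five stages for $s=3$ \cite{V20}.
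Both of these papers note that no lower bound better than $s\log_2t(1+o(1))$ is known
for any number of stages $p>1$, and pose the problem of finding one.

If a vanishing probability of error is allowed, then two stages already attain the
information bound for $s=t^\theta$, $0<\theta<1$ \cite{Sc,CGHL}.

\subsection{Summary of the results}

The \textit{length} of a stage is the number of its tests. We call a $p$-stage strategy
\textit{scheduled} if the lengths of its first $p-2$ stages do not depend on the outcomes.
Nothing is assumed about the pools. The strategy for two defects in \cite{DVPS} is
scheduled, as is every strategy whose batch sizes are all fixed beforehand.
For $p\le3$ the condition is void.

Our main result, Theorem~\ref{thSched}, gives for every $p\ge2$ a constant $a_p$ such that
a scheduled $p$-stage strategy needs more than
$$
\Bigl(1+\frac1{a_p}\Bigr)\,s\log_2\lfloor t/s\rfloor
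$$
tests, provided that $s\ge a_p$ and $t/s\ge2^{a_p}$. This holds even if the number of
defects is known exactly, and $s$ may be fixed or may grow with $t$. In particular,
scheduled strategies with $s\log_2t(1+o(1))$ tests need at least $\log^*s-O(1)$ stages,
where $\log^*$ is the iterated logarithm.

Section~\ref{Pre} contains notation and three standard tools. In Section~\ref{Hyp} we
prove the key fact about a single stage: if the stage has nearly the largest possible
number of outcomes, then one additional defect can leave many candidates.
In Section~\ref{Low} we deduce Theorem~\ref{thWindow}, which applies to strategies with
any number of stages of any lengths, and then the main result. Section~\ref{Up} shows
that $p$ stages of equal length come within a factor $1+O(p^{-1/3})$ of the information
bound for large $s$ and $t/s$. So the gap must depend on $p$.

The constants $a_p$ grow like a tower of exponents, and we have not optimized them.
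We do not obtain a gap for all strategies with $p\ge4$ stages of outcome-dependent lengths.
That case remains open.

\section{Preliminaries}\label{Pre}

All logarithms are binary, and $\eq$ means equality by definition. We write $H(\cdot)$
for Shannon entropy and $h(\cdot)$ for the binary entropy function, which satisfies
$h(z)\le2\sqrt z$.

A stage of $L$ tests is described by a binary code $X$ of length $L$. We identify the
codeword $\x(u)$ of a sample $u$ with the set of tests containing $u$, so $\x(u)\subseteq[L]$.
Different samples may have equal codewords, and the \textit{size} of $X$ is the number of
samples. The \textit{outcome vector} of a set $\S$ is
$$
r(X,\S)\eq\bigcup_{u\in\S}\x(u).
$$

Let a strategy $\mathfrak S$ identify every set of exactly $s$ defects, and let $N$ be its
worst-case number of tests. A \textit{history} $\omega$ is the string of outcomes of the
first several stages, possibly of none. Its length $|\omega|$ is the number of tests made.
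Stages of length zero are ignored.

We shall also run $\mathfrak S$ on sets of fewer than $s$ samples. If $\mathfrak S$ stops
before making $N$ tests, or reaches a history that no $s$-set produces, we let it finish
with one stage of empty pools. In this way every $\S\subseteq[t]$ gets a \textit{complete}
history of length exactly $N$.

Let $C(\omega)$ be the set of samples that lie in no negative pool of $\omega$.
We use two properties.
\begin{enumerate}
\item[(P1)] If $\S$ has history $\omega$, then $\S\subseteq C(\omega)$, and every $\S'$ with
$\S\subseteq\S'\subseteq C(\omega)$ has history $\omega$.
\item[(P2)] If $\omega$ is the complete history of a set $\S$ with $|\S|<s$, then
$|C(\omega)|\le s$.
\end{enumerate}
The first follows by induction on the stages. If the second failed, then by (P1) two
different $s$-sets would have the same complete history.

A history $\omega$ is \textit{final} if the $s$-sets with history $\omega$ have pairwise
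different outcome vectors on the next stage. This includes the case of at most one such set.
After a history that is not final, the strategy needs at least two more stages on some input.

A \textit{$\delta$-random} subset of a finite set $F$ contains each element independently
with probability $\delta$. For an arbitrary random $D\subseteq F$, let $\Delta_\delta(D)$ be
the Kullback--Leibler divergence of its law from the law of a $\delta$-random subset.
Let $\kl(z\|\delta)$ be the divergence between Bernoulli laws. The first lemma uses
sequential coupling, as in Marton \cite{M}.

\begin{lemma}\label{lemDiv}
Let $0<\delta\le1/2$, let $D\subseteq F$ be random, and put $\Delta=\Delta_\delta(D)$. Then
$$
\E|D|\ge\frac{\delta|F|}2-\Delta,\qquad H(D)\ge\E|D|\cdot\log\frac1\delta-\Delta .
$$
Moreover, $D$ can be coupled with a $2\delta$-random $V\subseteq F$ so that
$\E|D\setminus V|\le\Delta$.
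\end{lemma}

\begin{proof}
Order $F$, and let $z_i$ be the conditional probability of $i\in D$ given the part of $D$
preceding $i$. By the chain rule, $\Delta=\sum_i\E\,\kl(z_i\|\delta)$. The inequality
$\kl(z\|\delta)\ge z\log\lambda-\log(1-\delta+\delta\lambda)$ holds for all $\lambda>0$.
Taking $\lambda=1/2$ and $\lambda=2$, we get
$$
\delta/2-\kl(z\|\delta)\le z\le2\delta+\kl(z\|\delta).
$$
The left inequality gives the bound on $\E|D|$. The bound on $H(D)$ follows from
$$
H(D)+\Delta=\E|D|\cdot\log\frac1\delta+\E|F\setminus D|\cdot\log\frac1{1-\delta}.
$$
For the coupling, take independent variables $\xi_i$ uniform on $[0,1]$. Put $i$ in $D$ if
$\xi_i\le z_i$, and in $V$ if $\xi_i\le2\delta$. The right inequality gives
$\Pr\{i\in D\setminus V\}\le\E\,\kl(z_i\|\delta)$.
\end{proof}

\begin{lemma}\label{lemHyp}
Let $\delta=2^{-\ell}$, $\ell\ge4$. Let $U\subseteq F$ be $4\delta$-random, and let $V$ keep
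each element of $U$ independently with probability $1/2$. Then any functions $f,g$ with
values in $[0,1]$ satisfy
$$
\E f(U)g(V)\le\bigl(\E f(U)\bigr)^{\frac12+\frac1{4\ell}}\bigl(\E g(V)\bigr)^{\frac12}.
$$
\end{lemma}

\begin{proof}
The indicators of $i\in U$ and $i\in V$ have correlation $\rho>0$ with
$\rho^2=\frac{1-4\delta}{2(1-2\delta)}\le\frac12$. Expand $f$ and $g$ in the orthonormal
product bases of their respective measures. Then
$$
\E f(U)g(V)=\sum_{R\subseteq F}\rho^{|R|}\hat f(R)\hat g(R)\le\|T_\rho f\|_2\,\|g\|_2,
$$
where $T_\rho$ is the noise operator. We use the General Hypercontractivity Theorem
\cite[Chapter~10]{OD}. It states that if every atom of every factor of a finite product space
has probability at least $\lambda$, and $0<\theta<1/2$, then
$$
\|T_\rho f\|_2\le\|f\|_{1/(1/2+\theta)}\quad\text{whenever}\quad
\rho^2\le\frac{1-2\theta}{1+2\theta}\,\lambda^{2\theta}.
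$$
For $\lambda=4\delta$ and $\theta=1/(4\ell)$, the last expression is at least
$(1-1/\ell)2^{-1/2}>1/2$. It remains to note that $\|f\|_\kappa\le(\E f)^{1/\kappa}$ for
$\kappa\ge1$, and likewise for $g$.
\end{proof}

\begin{lemma}\label{lemSep}
Let $N\ge j\ge10$. Suppose that a code has length at most $N$ and that different sets of $j$
samples have different outcome vectors. Then its size is at most
$j+N+2^{40N(\log j)/j^2}$.
\end{lemma}

\begin{proof}
We may assume that the size exceeds $j$. Put $e=\lfloor(j-1)/2\rfloor$. Call a set of $e+1$
samples bad if the codeword of one of them is contained in the union of the other $e$.
Suppose there are two disjoint bad sets, with covered samples $u$ and $u'$. Extend the other
$2e$ samples to a $(j-1)$-set $G$ avoiding $u$ and $u'$. Then $G\cup\{u\}$ and $G\cup\{u'\}$
have the same outcome vector, which is impossible.

So after deleting at most $e+1$ samples no bad set remains. F\"uredi \cite{F} proved that a
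family of subsets of $[N]$ in which no member is contained in the union of $e$ others has at
most $e+\binom Nc$ members, where $c=\lceil(N-e)/\binom{e+1}2\rceil$.
Here $1\le c\le\lceil10N/j^2\rceil$. If $c=1$, then $\binom Nc=N$. Otherwise
$c\le20N/j^2$, and $\log\binom Nc\le Nh(20/j^2)\le40N(\log j)/j^2$.
\end{proof}

\section{Large degrees in the hypergraph of one stage}\label{Hyp}

Following \cite{DVPS}, regard the sets with a given outcome vector as the edges of a
hypergraph. Suppose that the sets of $k$ samples produce nearly $2^L$ outcome vectors,
on the exponential scale. We show that in one of these hypergraphs exponentially many edges
are obtained by adding a single sample to the same $k$-set.

\begin{theorem}\label{thCode}
Let $A\ge1$ and $k\ge2^{17\ell^2}$ be integers, where $\ell\eq560A$. Let $X$ be a code of
length $L$ and size at most $2^{Am}$, where $m\eq L/k$. Let $\Y$ be a family of at least
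$2^{L-Am}$ subsets of $[L]$, each of which is a union of $k$ codewords of $X$.
Then there are $y\in\Y$ and a set $W$ of samples such that
$$
\log|W|\ge2^{-\ell}m
$$
and $y\cup\x(u)$ is the same for all $u\in W$.
\end{theorem}

The idea is as follows. Add random noise of small density $\delta$ to a member of $\Y$.
Removing the noise takes about $\delta\log(1/\delta)L$ bits, so a typical one of the $k$
samples has uncertainty of order $\delta\log(1/\delta)m$. The use of a noisy copy as an
auxiliary variable is borrowed from Ozarow's converse for multiple descriptions \cite{Oz}.
On the other hand, the next lemma fixes the intersection of a codeword with the noise at a
cost of only $O(A\delta m)$ bits. For small $\delta$ some uncertainty remains.
The first step of its proof is in the spirit of posterior matching \cite{SF}.

\begin{lemma}\label{lemCoup}
Let $\delta=2^{-\ell}$, $\ell\ge4$, and let $F\subseteq[L]$. Let $D\subseteq F$ be a random
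set, and let $v$ be a random sample with $\pi_i\eq\Pr\{i\in\x(v)\}\le\eta$ for all $i\in F$.
Put $d=\sum_{i\in F}\pi_i$ and $\Delta=\Delta_\delta(D)$. Then the laws of $v$ and $D$ have a
coupling in which
$$
H\bigl(v\mid D,\ \x(v)\cap D\bigr)\ge H(v)-16\delta d-2\eta^{1/(8\ell)}(d+\Delta).
$$
\end{lemma}

\begin{proof}
We construct a Markov chain $v\to U\to V\to D$.

\textbf{First step: the set $U$.}
Draw $v$, and decide for the elements $i\in F$, in order, whether $i\in U$. Condition on the
earlier decisions, but not on $v$. Let $\beta_i$ be a most probable value of the indicator of
$i\in\x(v)$, and let $\tau_i\le1/2$ be the probability of the other value. If the indicator
equals $\beta_i$, put $i$ in $U$ with probability $4\delta/(1-\tau_i)$. Otherwise leave $i$ out.

Given the earlier decisions, $i$ enters $U$ with probability exactly $4\delta$. Hence $U$ is
$4\delta$-random. Each $\beta_i$ is determined by the earlier decisions, so
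\begin{equation}\label{eqDet}
\x(v)\cap U\ \text{ is a function of }\ U.
\end{equation}
We have $\kl(z\|\alpha)\le\frac{(z-\alpha)^2}{\alpha(1-\alpha)\ln2}$. Therefore, given the
earlier decisions, the mutual information between $v$ and the decision on $i$ is at most
$$
\frac{4\delta\tau_i}{(1-4\delta)(1-\tau_i)\ln2}\le16\delta\tau_i .
$$
Since $\E\tau_i\le\pi_i$, the chain rule gives
\begin{equation}\label{eqInf}
H(v\mid U)\ge H(v)-16\delta d .
\end{equation}

\textbf{Second step: the sets $V$ and $D$.}
Let $V$ keep each element of $U$ independently with probability $1/2$. Then $V$ is
$2\delta$-random. Draw $D$ from its conditional law given $V$ in the coupling of
Lemma~\ref{lemDiv}. Put $B=D\setminus V$ and
$$
\varepsilon_i=\Pr\{i\in B\},\qquad \gamma_i=\Pr\{i\in B\cap\x(v)\}.
$$
Thus $\sum_i\varepsilon_i\le\Delta$. By the Markov property, $\gamma_i=\E f(U)g(V)$, where
$f(U)=\Pr\{i\in\x(v)\mid U\}$ and $g(V)=\Pr\{i\in B\mid V\}$. Lemma~\ref{lemHyp} gives
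$\gamma_i\le\eta^{1/(4\ell)}\sqrt{\pi_i\varepsilon_i}$. Summing over $i$ with
$\varepsilon_i>0$, we obtain
\begin{equation}\label{eqB}
H(\x(v)\cap B\mid B)\le\sum_i\varepsilon_i\,h\Bigl(\frac{\gamma_i}{\varepsilon_i}\Bigr)
\le2\sum_i\sqrt{\varepsilon_i\gamma_i}\le2\eta^{1/(8\ell)}(d+\Delta).
\end{equation}
The last inequality uses $\varepsilon_i^{3/4}\pi_i^{1/4}\le\varepsilon_i+\pi_i$.

\textbf{Third step: the remaining entropy.}
We have $D\subseteq U\cup B$. By \eqref{eqDet}, the set $\x(v)\cap D$ is determined by
$U$, $V$, $D$ and $\x(v)\cap B$. Hence
$$
H(v\mid D,\ \x(v)\cap D)\ge H(v\mid U,V,D,\ \x(v)\cap B)\ge H(v\mid U)-H(\x(v)\cap B\mid B).
$$
Now apply \eqref{eqInf} and \eqref{eqB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thCode}]
Put $\delta=2^{-\ell}$ and $\eta=32A/k$. For each member of $\Y$ fix one representation as a
union of $k$ codewords. Let $Y=\x(v_1)\cup\dots\cup\x(v_k)$ be uniform on $\Y$. Let $v=v_J$,
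where $J$ is uniform on $[k]$ and independent of $Y$.

Since $\x(v)\subseteq Y$, we have
$$
L-Am\le H(Y)\le H(v)+H(Y\mid v)\le Am+L-\E|\x(v)|.
$$
Also $\Delta_{1/2}(Y)=L-H(Y)\le Am\le L/16$. Together with Lemma~\ref{lemDiv}, this gives
\begin{equation}\label{eqW}
\E|\x(v)|\le2Am,\qquad \E|Y|\ge3L/16 .
\end{equation}

\textbf{First step: adding noise and opening heavy tests.}
Let $Y'$ be the union of $Y$ with a $\frac{\delta}{1-\delta}$-random subset of $[L]$
independent of $(Y,J)$. An observer is shown $Y'$. As long as some unopened $i\in Y'$ satisfies
$$
\Pr\{i\in\x(v)\mid\text{everything observed so far}\}>\eta,
$$
the observer \textit{opens} the least such $i$, that is, learns whether $i\in Y$. Let $\Sigma$
be everything observed at the end. Let $F$ be the set of unopened elements of $Y'$, and put
$D=F\setminus Y$. Then $\Sigma$ determines $F$ and $Y\setminus F$, and
\begin{equation}\label{eqLight}
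\Pr\{i\in\x(v)\mid\Sigma\}\le\eta\quad\text{for all }i\in F .
\end{equation}

The event that $i$ is opened is a disjoint union of states of the observer, in each of which
$i\in\x(v)$ has conditional probability above $\eta$. So its probability is at most
$\Pr\{i\in\x(v)\}/\eta$. By \eqref{eqW}, at most $2Am/\eta=L/16$ tests are opened on average.
Hence $\E|F|\ge L/8$.

\textbf{Second step: the noise has large entropy.}
Compare the law of $(Y,Y')$ with the reference law in which $Y$ is uniform on all subsets of
$[L]$ and the noise is added in the same way. The divergence between them is $L-H(Y)\le Am$.
Each value $\sigma$ of $\Sigma$ specifies exactly the set $Y'$ and some coordinates of $Y$.
Given these, under the reference law the elements of $F$ lie in $D$ independently, with
probability
$$
\frac{\delta/(1-\delta)}{1+\delta/(1-\delta)}=\delta .
$$
Let $\Delta_\sigma$ be the value of $\Delta_\delta(D)$ for the true law of $D$ given
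$\Sigma=\sigma$. The chain rule for divergence gives
\begin{equation}\label{eqDelta}
\E\Delta_\Sigma\le Am .
\end{equation}
Applying Lemma~\ref{lemDiv} for each $\sigma$ and averaging, we get
$$
H(D\mid\Sigma)\ge\ell\Bigl(\frac{\delta L}{16}-Am\Bigr)-Am\ge\frac{\ell\delta L}{16}-2\ell Am .
$$
Given $\Sigma$, the samples $v_1,\dots,v_k$ determine $D$. Since $\ell/16=35A$ and
$2\ell A/k\le\delta$, it follows that
\begin{equation}\label{eqBig}
H(v\mid\Sigma)\ge H(v\mid\Sigma,J)=\frac1k\sum_{i=1}^kH(v_i\mid\Sigma)
\ge\frac{H(D\mid\Sigma)}k\ge(35A-1)\delta m .
\end{equation}

\textbf{Third step: a new coupling.}
For each $\sigma$, couple the conditional laws of $v$ and $D$ by Lemma~\ref{lemCoup}, which
applies by \eqref{eqLight}. Call the new pair $(\tilde v,\tilde D)$. We have
$\eta\le2^{-16\ell^2}$, so $\eta^{1/(8\ell)}\le\delta^2$. Averaging over $\sigma$ and using
\eqref{eqW}, \eqref{eqDelta} and \eqref{eqBig}, we obtain
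$$
H\bigl(\tilde v\mid\Sigma,\ \tilde D,\ \x(\tilde v)\cap\tilde D\bigr)
\ge(35A-1)\delta m-32A\delta m-6A\delta^2m\ge\delta m .
$$
Hence there are values $\sigma$, $D_0$, $w$ of the three conditioning variables for which the
set $W$ of possible values of $\tilde v$ has at least $2^{\delta m}$ elements.

The pair $(\Sigma,\tilde D)$ has the same law as $(\Sigma,D)$. So $(\sigma,D_0)$ comes from
some $y\in\Y$, and $F\setminus y=D_0$. Likewise, every $u\in W$ is a possible value of $v$
given $\sigma$. Thus $\x(u)$ lies in a member of $\Y$ that agrees with $y$ outside $F$.
Therefore $\x(u)\setminus y=\x(u)\cap D_0=w$ for all $u\in W$.
\end{proof}

\section{Lower bounds for searching $s$ defects}\label{Low}

Throughout this section,
$$
q\eq\lfloor t/s\rfloor,\qquad I\eq s\log q .
$$
Then $I\le\log\binom ts$, and $\log\binom ts=I(1+o(1))$ as $t/s\to\infty$.
The first theorem puts no restriction on the number of stages or on their lengths.

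\begin{theorem}\label{thWindow}
Let $a\ge1$ be an integer, let $b=2^{10^{10}a^2}$, and suppose that $s\ge b$ and $q\ge2^b$.
Let a strategy identify every set of exactly $s$ defects, and let its worst-case number of
tests be $N\le(1+1/b)I$. Then it has a history $\omega$ that is not final and satisfies
$$
I/b<N-|\omega|<I/a .
$$
\end{theorem}

For example, take a strategy that may consult the outcomes after every single test, except
while the number of tests left in its budget is between $I/b$ and $I/a$. Under the stated
conditions on $s$ and $q$, this one interval without feedback forces more than $(1+1/b)I$ tests.

\begin{proof}
Assume that every history in the stated range is final. Put
$$
k=2^{2\cdot10^9a^2},\qquad j=\Bigl\lfloor\frac s{k+3}\Bigr\rfloor,\qquad n=j\log q .
$$
Then $b=k^5$ and $j\ge k^3$, and
\begin{equation}\label{eqPar}
(k+3)j\le s\le(k+4)j,\qquad kn\le I\le N\le(k+5)n\le2^n,\qquad s\le\frac Ib\le\frac n{2k}.
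\end{equation}

Choose $kj$ disjoint blocks of $q$ samples, and arrange them in $k$ groups of $j$ blocks.
A \textit{bundle} consists of one sample from each block of one group. There are $k2^n$
bundles. A \textit{base} is a union of $k$ bundles, one from each group. There are $2^{kn}$
bases. Bundles will play the role of samples in Theorem~\ref{thCode}.

\textbf{First step: late histories leave few bundles.}
We claim that if $\omega$ is a history of a set $\S$ with $|\S|\le(k+1)j$, and
$N-|\omega|<I/a$, then
\begin{equation}\label{eqFew}
C(\omega)\ \text{ contains at most }\ 2^{n/k}\ \text{ bundles.}
\end{equation}

Suppose first that $N-|\omega|\le I/b$. For every bundle $u\subseteq C(\omega)$, the set
$\S\cup u$ has history $\omega$ by (P1), and it has fewer than $s$ elements. These sets have
at most $2^{I/b}$ complete histories. By (P1) and (P2), each complete history is shared by at
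most $2^s$ bundles $u$. Since $I/b+s\le n/k$, we get \eqref{eqFew}.

Otherwise $\omega$ is final by our assumption. We show that $|C(\omega)|\le jq^{1/k}$.
This is clear if $|C(\omega)|\le s$. If $|C(\omega)|>s$, extend $\S$ inside $C(\omega)$ to a
set $\S'$ of size $s-j$. For all $j$-sets $R\subseteq C(\omega)\setminus\S'$, the $s$-sets
$\S'\cup R$ have history $\omega$. The next stage distinguishes them, so it gives different
outcome vectors to different sets $R$. By Lemma~\ref{lemSep} and \eqref{eqPar},
$$
|C(\omega)|\le s+N+2^{40N(\log j)/j^2}\le(k+4)j+(k+5)j\log q+q^{1/k}\le jq^{1/k}.
$$
The second inequality uses $40(k+5)(\log j)/j\le1/k$, which holds because $j\ge k^3$.
The third uses $q^{1/k}\ge k^3\log q$, which holds because $\log q\ge k^5$.

If $C(\omega)$ has $M_i$ samples in the $i$-th group, then by the inequality of arithmetic and
geometric means it contains at most
$$
\sum_{i=1}^k(M_i/j)^j\le\bigl(|C(\omega)|/j\bigr)^j\le q^{j/k}=2^{n/k}
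$$
bundles. This proves \eqref{eqFew}.

\textbf{Second step: a long stage with many outcomes.}
For a base $K$, let $\omega(K)$ be its last history after which at least $I/a$ of the $N$ tests
remain, and let $\omega^+(K)$ be its next history. Both exist, since $N\ge I/a$ and complete
histories have length $N$. By \eqref{eqFew}, at most $(2^{n/k})^k=2^n$ bases share the same
$\omega^+(K)$. So $\omega^+(K)$ takes at least $2^{kn-n}\ge2^{N-6n}$ values.

There are at most $2^i$ histories of length $i$. Hence the sum of $2^{-|\omega|}$ over the
histories of length less than $N$ is at most $N\le2^n$. It follows that for some history
$\omega$, the bases with $\omega(K)=\omega$ produce at least $2^{N-|\omega|-7n}$ different
outcome vectors on the stage after $\omega$. Let $X$ be the code of this stage, $L$ its length,
and $\Y$ the family of these outcome vectors. Then
$N-|\omega|-7n\le L\le N-|\omega|$, and so
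\begin{equation}\label{eqLong}
|\Y|\ge2^{L-7n},\qquad L\ge\frac Ia-7n\ge\frac{kn}{2a}.
\end{equation}
By the choice of $\omega(K)$, we also have $N-|\omega|-L<I/a$.

\textbf{Third step: one more bundle.}
Form a new code of length $L$. Its samples are the bundles $u\subseteq C(\omega)$, and the
codeword of $u$ is $r(X,u)$. Its size is at most $k2^n\le2^{7n}$, and each member of $\Y$ is a
union of $k$ of its codewords. Put $A=14a$ and $m=L/k$. By \eqref{eqLong}, we have
$m\ge n/(2a)$, so $Am\ge7n$. Also $\ell=560A=7840a$ satisfies $2^{17\ell^2}\le k$.

Thus Theorem~\ref{thCode} applies. It gives a base $K$ with history $\omega$ and a set $W$ of
bundles contained in $C(\omega)$, such that $r(X,K\cup u)$ is the same for all $u\in W$ and
$$
\log|W|\ge2^{-7840a}\,\frac n{2a}>\frac nk .
$$
By (P1), the sets $K\cup u$, $u\in W$, have history $\omega$. They therefore share a history
$\omega'$ of length $|\omega|+L$, and $C(\omega')$ contains all bundles of $W$. But
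$|K\cup u|\le(k+1)j$ and $N-|\omega'|<I/a$. This contradicts \eqref{eqFew}.
\end{proof}

Now define
$$
a_1\eq1,\qquad a_{i+1}\eq2^{10^{10}a_i^2}.
$$

\begin{theorem}\label{thSched}
Let $p\ge2$, $s\ge a_p$ and $t/s\ge2^{a_p}$. Every scheduled $p$-stage strategy that identifies
all sets of exactly $s$ defects uses more than $(1+1/a_p)\,s\log\lfloor t/s\rfloor$ tests in
the worst case.
\end{theorem}

\begin{proof}
Suppose that $N\le(1+1/a_p)I$. Apply Theorem~\ref{thWindow} with $a=a_i$ for $i=1,\dots,p-1$.
Each of the $p-1$ disjoint intervals $(I/a_{i+1},\,I/a_i)$ contains $N-|\omega|$ for some
history $\omega$ that is not final. These histories are nonempty, because $N\ge I$.
So the histories that are not final have at least $p-1$ different positive lengths.

On the other hand, a history that is not final consists of at most $p-2$ stages. The lengths
of these stages are fixed, so there are at most $p-2$ such positive lengths. This is a
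contradiction.
\end{proof}

A strategy for at most $s$ defects also finds exactly $s$ defects, so the bound covers that
version of the problem. The proof uses only that the histories that are not final have few
different lengths. It therefore also gives a positive gap, depending only on $p$ and $M$, for
$p$-stage strategies that choose the lengths of their first $p-2$ stages adaptively from a
fixed list of $M$ values, once $s$ and $t/s$ are large in terms of $p$ and $M$.

\begin{corollary}
Fix $s$ and $p\ge2$. If scheduled $p$-stage strategies find $s$ defects with
$s\log t(1+o(1))$ tests as $t\to\infty$, then $p\ge\log^*s-O(1)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thSched} gives $s<a_p$. The numbers $z_i=4\cdot10^{10}a_i^2$ satisfy
$z_{i+1}=4\cdot10^{10}\,2^{z_i/2}\le2^{z_i}$. Hence $\log^*a_p\le p+O(1)$.
\end{proof}

\section{Nearly optimal searching with equal stages}\label{Up}

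Finally we check that the gap in Theorem~\ref{thSched} cannot be made independent of $p$.
The strategy combines the constant-weight inner code of \cite{DVPS} with the following
consequence of the selectors of \cite{BGV}. For $g\le T/4$ there is a code of size $T$ and
length $O(g\log(T/g))$ in which the union of any $g$ or fewer codewords contains the codewords
of at most $2g$ samples. We call it a \textit{$g$-code}.

\begin{theorem}\label{thUp}
Let $p$ be sufficiently large, let $s\ge p$, and let $t/s$ be sufficiently large in terms of $p$.
Then up to $s$ defects can be found in at most $p$ stages of the same fixed length, with at most
$(1+O(p^{-1/3}))\,s\log(t/s)$ tests in total. The implied constant is absolute.
\end{theorem}

\begin{proof}
Put $M=\lfloor(p/2)^{1/3}\rfloor$ and $Q=\lceil(t/s)^{1/M}\rceil$. Label the samples by distinct
words of $[s]\times[Q]^M$. A prefix of level $i$ consists of the first $i+1$ letters of a word.
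It is \textit{defective} if the label of some defect begins with it. Let $s_i$ be the number of
defective prefixes of level $i$, so $s_0\le\dots\le s_M\le s$. Those of level $0$ are found
with $s$ tests. We pass from level $i-1$ to level $i$ in two steps.

\textbf{First step.}
Encode the $Q$ letters by distinct binary words of equal weight and of length
$(1+o(1))\log Q$. For each defective prefix of level $i-1$, test the samples that begin with it
according to the encoding of their next letter. If the outcome has the weight of a single
codeword, then the prefix has one defective extension, and we know it. Otherwise the prefix
has at least two. The prefixes of the second kind have $e_i\le2(s_i-s_{i-1})$ defective
extensions in total.

\textbf{Second step.}
Treat all extensions of the prefixes of the second kind as samples. There are at most $sQ$ of
them. Put $g_0=\lceil s/M\rceil$. Apply $g$-codes of size $sQ$ for $g=g_0,2g_0,4g_0,\dots$, one
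per stage, until the outcome vector contains the codewords of at most $2g$ extensions. Then
test these extensions one by one in a single stage. We stop at the latest when $g\ge e_i$.
So this step takes $O(\log M)$ stages and $O((g_0+e_i)\log(MQ))$ tests.

Since $Mg_0\le2s$ and $\sum_ie_i\le2s$, the whole search has $O(M\log M)$ stages and at most
$$
s+(1+o(1))Ms\log Q+O(s\log(MQ))=\bigl(1+O(1/M)\bigr)s\log(t/s)
$$
tests. Cut every stage into pieces of length $\lceil M^{-3}s\log(t/s)\rceil$, filling the last
piece with empty pools. There are at most $M^3+O(M^2)\le p$ pieces, and their total length is
as claimed.
\end{proof}

\end{document}
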